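# Transfer Learning with a Cauchy Random Effect: A Distribution-Free Coverage Bound for Binary RECaST and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** RECaST, introduced by Hickey, Williams and Hector, transfers a fitted source model to a target population by multiplying its output by a Cauchy random effect. Its known coverage guarantee is asymptotic and concerns Gaussian responses at a single feature vector. We prove that, for binary responses, its posterior predictive sets obey a finite-sample coverage bound for every fixed source model and all exchangeable target data. At nominal level $1-\alpha>1/2$, the miscoverage is at most $4\alpha(1+\varepsilon_n)/(3-4\alpha)$. Here $\varepsilon_n=O(n^{-1/2})$ under the original prior, and $\varepsilon_n=3\pi/(4n+4)$ under a half-Cauchy prior on the relative scale.

Three results, for iid data and the original prior, show how far this can be improved. First, the worst-case large-sample miscoverage is $\{\kappa+o(1)\}\alpha$ as $\alpha\to0$, for an explicit $\kappa\in(1.08,4/3]$, so exact validity fails. Second, we characterize the Gaussian scale mixture random effects for which this worst case is $O(\alpha)$; all have infinite variance. Third, for continuous responses with known error variance, limiting coverage can be below one half at any nominal level above one half, even between linear models.

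*Keywords:* Distribution-free inference, Heavy tails, Model calibration, Model misspecification, Posterior prediction.

## 1 Introduction

A small hospital that adopts a prediction model trained elsewhere rarely has enough data to check the assumptions behind it. It therefore needs to know what the resulting prediction sets guarantee when those assumptions fail.

The RECaST framework of Hickey, Williams and Hector (2022) is designed for this setting. It multiplies the source prediction by a Cauchy random effect, learns the location and scale of that effect from target data, and reports posterior predictive sets. The authors prove asymptotic validity of a plug-in interval when the target responses are Gaussian, have known variance, and share one feature vector. For binary responses, including their clinical application, the evidence for coverage is empirical. They suggest that the heavy tails of the random effect improve coverage.

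We examine how much of this suggestion is true. For binary responses, we prove a lower bound on coverage that assumes only exchangeability of the target data. For example, with a half-Cauchy prior on the relative scale and at least 20 target observations, a nominal 95% set covers with probability at least 92%, whatever the source model. We then find the exact factor by which large-sample miscoverage can exceed a small nominal rate, and determine which Gaussian scale mixtures can replace the Cauchy law. For continuous responses, an example shows that the corresponding bound is false.

RECaST has been extended to multivariate and online problems by Hickey et al. (2024), and to survival outcomes by Bi et al. (2026). To our knowledge, no distribution-free guarantee has been established for any version. Known results on binary recalibration point the other way. Barber (2020) limits distribution-free inference on conditional label probabilities. Gupta et al. (2020) prove that injective recalibration methods, including Platt and temperature scaling, cannot be asymptotically calibrated for all distributions. Our bound concerns marginal coverage, which those results do not rule out.

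Exact marginal coverage is available through conformal prediction (Vovk et al., 2005), which can be applied to Bayesian predictions (Fong and Holmes, 2021). Related corrections include the jackknife+ (Barber et al., 2021) and the tournament correction (Bhattacharyya et al., 2026). These methods construct new sets by comparing scores across observations. The sets studied here receive no correction, and their guarantee comes from the form of the likelihood.

Several ingredients of our proofs are established. The harmonic mean identity for leave-one-out predictions appears in Gelfand et al. (1992). Bounding reciprocal likelihoods through a directional derivative is central to mixture likelihood theory (Lindsay, 1983). Passing from a sample average to coverage by exchangeability and Markov's inequality is the mechanism of conformal e-prediction (Vovk, 2025; Gauthier et al., 2025). Our new ingredient is an inequality showing that the Cauchy scale acts much like the label contamination rate of Copas (1988), uniformly over the source prediction.

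Section 2 fixes notation. Section 3 gives the continuous example, Section 4 states the main results for binary responses, and Section 5 concludes. All proofs are in the Appendix.

## 2 RECaST Framework

Let $f$ be any real-valued source score. We treat it as fixed, which amounts to conditioning on source data that are independent of the target data. The target sample is $(x_i,Y_i)$, $i\le n$, and the test observation is $(x_{n+1},Y_{n+1})$.

RECaST replaces $f(x_i)$ by $\beta_if(x_i)$, where the $\beta_i$ are independent copies of
$$\beta=\delta+\gamma V$$
and $V$ is standard Cauchy. To compare random effects, we also allow any *Gaussian scale mixture* $V=\rho Z$, with $\rho>0$ independent of $Z\sim\mathcal N(0,1)$. This class contains the Gaussian, Cauchy and all Student laws.

Write $\vartheta=(\delta,\gamma)$ and discard the prior null set $\delta=0$. Define the relative scale $g=\gamma/|\delta|$ and the functions
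$$t(g)=P(gV>1),\qquad K(g)=E\min(g^2V^2,1).$$
Thus $t(g)$ is the probability that $\beta$ and $\delta$ have opposite signs, while $K(g)$ measures the overall size of the perturbation. Both are continuous, strictly increasing and zero at zero, and $t\le K$.

We consider two priors.

- The *canonical prior* is that of Hickey et al. (2022). It makes $\delta$ and $\log\gamma$ independent Gaussian variables, with any fixed hyperparameters.
- An *angular prior* gives $\delta$ any law without an atom at zero and makes $g$ standard half-Cauchy, independently of $\delta$. Equivalently, $\arctan g$ is uniform. In the linear calculation that motivates RECaST, this is the angle between the lines spanned by the source and target coefficients.

## 3 Continuous Response Data

For continuous responses, the working model is $Y_i=\beta_if(x_i)+\sigma U_i$, with Cauchy $\beta_i$ and standard Gaussian $U_i$. We retain the linear models and known $\sigma$ of the original validity theorem, but let the features vary.

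**Proposition 1.** *Fix $\alpha\in(0,1/2)$. There are linear source and target models, with two independent features of mean zero and variance one and with Gaussian errors of known variance, for which the following holds. For iid target data and the canonical prior, the coverage of the equal-tailed $1-\alpha$ posterior predictive interval has limit superior below $1/2$.*

In the example, the source is almost exact for just under half of the target population. The fitted Cauchy scale shrinks toward that group, and the interval misses almost everyone else.

## 4 Binary Response Data

### 4.1 Model and Estimation

For binary responses, the working model is $P(Y_i=1\mid x_i,\beta_i)=\operatorname{expit}\{\beta_if(x_i)\}$, where $\operatorname{expit}(u)=1/(1+e^{-u})$. An observation enters the likelihood through its margin $M_i=(2Y_i-1)f(x_i)$:
$$L_n(\vartheta)=\prod_{i=1}^np_\vartheta(M_i),\qquad p_\vartheta(m)=G_g(m\delta),\qquad G_g(u)=E\operatorname{expit}\{u(1+gV)\}.$$
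Let $\Pi_n$ and $E_n$ denote posterior probability and expectation, and put $\widehat p_n(m)=E_np_\vartheta(m)$.

For $\alpha<1/2$, the RECaST set $\Gamma_n^\alpha$ (Hickey et al., 2022, Equation 8) omits a label exactly when its posterior predictive probability is at most $\alpha$. Hence
$$Y_{n+1}\notin\Gamma_n^\alpha\quad\Longleftrightarrow\quad\widehat p_n(M_{n+1})\le\alpha. \tag{1}$$

### 4.2 Theoretical Guarantees

The guarantee rests on the following inequality. It says that a label of small probability $p$ contributes a score of order $1/p$ toward a larger scale, while every label has bounded influence in the opposite direction.

**Lemma 1.** *If $V$ is standard Cauchy, then for all $u\in\mathbb R$ and $g>0$,*
$$\pi\,\partial_g\log G_g(u)\ \ge\ \Big(\frac1{G_g(u)}-\frac43\Big)_+-\frac43 .$$

The reciprocal is what makes a finite-sample result possible. The posterior mean of a reciprocal likelihood equals the reciprocal of a leave-one-out predictive probability.

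**Theorem 1.** *Let $V$ be standard Cauchy, let $f$ be any fixed score, and let $(x_i,Y_i)$, $i\le n+1$, be exchangeable. For every $n\ge1$ and $\alpha\in(0,1/2)$,*
$$P(Y_{n+1}\in\Gamma_n^\alpha)\ \ge\ 1-\frac{4\alpha}{3-4\alpha}(1+\varepsilon_n).$$
*Under an angular prior, $\varepsilon_n=3\pi/(4n+4)$. Under the canonical prior, $\varepsilon_n=C/\sqrt{n+1}$, where $C$ depends only on the hyperparameters.*

To see how far this can be improved, fix the canonical prior and define the worst-case large-sample miscoverage
$$R_V(\alpha)=\sup\ \limsup_{n\to\infty}P(Y_{n+1}\notin\Gamma_n^\alpha),$$
where the supremum is over all scores and all iid target distributions.

The sharp constant involves the function
$$w(u)=\sum_{j=1,3,5,\dots}\frac{4\pi^2ju^2}{(\pi^2j^2+u^2)^2}.$$
For $a,b>0$, let $\omega\in(0,1)$ solve
$$\omega\,a\operatorname{expit}(a)=(1-\omega)\,b\operatorname{expit}(-b), \tag{2}$$
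and set
$$\kappa(a,b)=\frac{(1-\omega)\,w(b)}{\operatorname{expit}(b)}-\frac{\omega\,w(a)}{\operatorname{expit}(-a)},\qquad \kappa=\sup_{a,b>0}\kappa(a,b).$$

**Theorem 2.** *If $V$ is standard Cauchy, then*
$$\lim_{\alpha\to0}\frac{R_V(\alpha)}{\alpha}=\kappa,\qquad\text{and}\qquad 1.08<\kappa\le\frac43 .$$

In particular, exact distribution-free validity fails at every sufficiently small $\alpha$. Numerical evaluation suggests that $\kappa(1,6)\approx1.082$ is close to the supremum, but we prove only the displayed numerical bounds.

The next result identifies the property of the Cauchy law that gives a bound linear in $\alpha$.

**Theorem 3.** *Let $V$ be a Gaussian scale mixture. Then $R_V(\alpha)=O(\alpha)$ as $\alpha\to0$ if and only if*
$$E\big[V^2\mathbf 1\{|V|\le v\}\big]=O\big\{v^2P(|V|>v)\big\}\quad\text{as }v\to\infty. \tag{3}$$
*Condition (3) fails whenever $EV^2<\infty$. Moreover, as $\alpha\to0$,*
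$$R_V(\alpha)\asymp\begin{cases}\alpha, & V\sim\text{Student}_\nu,\ 0<\nu<2,\\ \alpha\log(1/\alpha), & V\sim\text{Student}_2,\\ \alpha^{2/\nu}, & V\sim\text{Student}_\nu,\ \nu>2,\\ 1/\log^2(1/\alpha), & V\sim\mathcal N(0,1).\end{cases}$$

The lower bounds on $R_V$ in Theorems 2 and 3 hold even when the score is linear, the target follows a logistic regression, and the features lie in $\mathbb R^3$ with mean zero and identity covariance.

### 4.3 Remarks on Implementation

Running RECaST with $\alpha$ replaced by $3\alpha/\{4(1+\varepsilon_n+\alpha)\}$ gives coverage at least $1-\alpha$, by Theorem 1. For diffuse canonical priors, the constant $C$ from our proof is large, so the useful small-sample bound is the one for angular priors. All statements concern the exact posterior and do not include Monte Carlo error.

## 5 Concluding Remarks

The Cauchy random effect was originally motivated by a ratio of Gaussian linear predictors. For binary responses it has a justification that needs neither Gaussianity nor linearity: it keeps miscoverage within a constant factor of the nominal rate. That factor cannot be reduced to one. No Gaussian scale mixture of finite variance achieves any constant factor, and neither does the Cauchy effect for continuous responses. The exact value of $R_V(\alpha)$ at a fixed $\alpha$ remains open, as does an extension to more than two labels.

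## Appendix A: Proofs

The positive constants $c$ and $C$ may change between occurrences. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function.

**Proof of Proposition 1.** Choose a rational $\gamma_*$ with $0<\gamma_*<\tan(\pi\alpha/2)$. Let $W$ be symmetric on $\{-1,0,1\}$ with $P(W=0)=(1-\gamma_*^2)/2$, and let $x_1$ be an independent uniform sign. Take features $x_1$ and $W/\sqrt{EW^2}$, score $f=x_1$, and response $Y=x_1+W+\sigma U$.

The residual $x_1Y-1$ is distributed as $W+\sigma U$, and we represent the sample residuals in this form. The working model gives the residual the density $v_{\gamma,\sigma}(\cdot-\mu)$. Here $\mu=\delta-1$, and $v_{\gamma,\sigma}$ is the convolution of $\mathcal N(0,\sigma^2)$ with the centered Cauchy density $c_\gamma$.

We use the following fact (Copas, 1975; Kent and Tyler, 1991). If every value in a sample has frequency below one half, then the Cauchy location-scale log likelihood has a unique stationary point, which is its maximum, and tends to $-\infty$ outside compact subsets of $\mathbb R\times(0,\infty)$. This applies to $\ell_0(\mu,\gamma)=E\log c_\gamma(W-\mu)$. Its maximizer is $(0,\gamma_*)$, by symmetry and the scale equation $E\{\gamma_*^2/(\gamma_*^2+W^2)\}=1/2$.

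Since $\phi\le Cc_1$, we have
$$v_{\gamma,\sigma}(y+\sigma U)\le Cc_{\gamma+\sigma}(y+\sigma U)\le2C(1+U^2)c_{\gamma+\sigma}(y).$$
Almost surely, the average log likelihood is therefore eventually at most $\widehat\ell_0(\mu,\gamma+\sigma)+C$, where $\widehat\ell_0$ uses the empirical frequencies of $W$. These frequencies eventually lie in the convex hull of finitely many fixed rational probability vectors with all entries below $1/2$. Hence there is a compact subset of $\mathbb R\times(0,\infty)$, the same for all small $\sigma$, outside which the average log likelihood is eventually below $\max\ell_0-1$.

The function $\log c_\gamma$ is $1/\gamma$-Lipschitz. On that compact set, the average log likelihood is thus eventually within $C\sigma$ of $\ell_0$. It follows that any given neighborhood of $(0,\gamma_*)$ has posterior probability tending to one, provided $\sigma$ is small enough.

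The upper $\alpha/2$ quantile of $c_{\gamma_*}$ is $\gamma_*\cot(\pi\alpha/2)<1$. Fix $r$ strictly between this quantile and 1. For small $\sigma$, the predictive interval for the residual eventually lies in $[-r,r]$. Its coverage is then at most $(1-\gamma_*^2)/2+P(\sigma|U|\ge1-r)$, which is below $1/2$ for small $\sigma$. ∎

We next record some properties of $G_g$ that hold for every Gaussian scale mixture $V$. The standard logistic law is the law of $\xi Z'$, with $\xi>0$ independent of a standard Gaussian $Z'$ (Andrews and Mallows, 1974; Stefanski, 1991). Consequently,
$$G_g(u)=E\,\Phi(u/\tau),\qquad\tau^2=\xi^2+u^2g^2\rho^2. \tag{4}$$
Thus $G_g(-u)=1-G_g(u)$, and $G_g(u)$ increases in $u$, with limit $t(g)$ at $-\infty$. It increases in $g$ for $u<0$ and decreases in $g$ for $u>0$.

For $u>0$, we have $G_0(u)-G_g(u)\le4K(g)$. To see this, average over the sign of $V$. When $|gV|\le1/2$, the resulting second difference of $\operatorname{expit}$ is at most $\frac12u^2e^{-u/2}g^2V^2\le4g^2V^2$. Otherwise it is at most 1. Since $G_g(u)\ge1/2$ for $u\geq0$, it follows that
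$$\log G_{g'}(u)\ge\log G_g(u)-8K(g')\qquad(0\le g\le g',\ u\in\mathbb R). \tag{5}$$

**Proof of Lemma 1.** Let $\psi(s)=\pi s/\sinh(\pi s)$ be the logistic characteristic function. For Cauchy $V$ and $s>0$, we have $Ee^{-\tau^2s^2/2}=\psi(s)e^{-g|u|s}$. Fourier inversion gives
$$G_g(u)=\frac12+\frac1\pi\int_0^\infty\frac{\sin(us)}s\,\psi(s)e^{-g|u|s}\,ds.$$
Differentiating and applying Fubini's theorem,
$$\pi\,\partial_gG_g(u)=-|u|\int_0^\infty\sin(us)\psi(s)e^{-g|u|s}\,ds=-\operatorname{sgn}(u)\,E\,h(|u|/\tau), \tag{6}$$
where
$$h(v)=v\int_0^\infty\sin(vs)e^{-s^2/2}\,ds=ve^{-v^2/2}\int_0^ve^{s^2/2}\,ds.$$
Appendix B shows that, for $v\ge0$,
$$\max\{0,\,1-\tfrac83\Phi(-v)\}\le h(v)\le\min\{\tfrac43\Phi(v),\,\tfrac83\Phi(v)-1\}. \tag{7}$$
Together, (4), (6) and (7) give $\pi\partial_gG_g\ge\max\{-\frac43G_g,\,1-\frac83G_g\}$ for either sign of $u$. Dividing by $G_g$ proves the lemma. ∎

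The next supporting result controls the posterior without requiring that a best-fitting parameter exist. Let $Z_n$ be the prior mean of $L_n$, and put $\Delta_n=\log(\sup_\vartheta L_n/Z_n)$. For iid data, write $\ell(\vartheta)=E\log p_\vartheta(M_1)$ and $\ell^*=\sup\ell$.

**Lemma 2.** *For the canonical prior and any Gaussian scale mixture $V$:*

1. *For all data and $n\ge1$, $\Delta_n\le Cn$ and $E_n\delta^2\le C(1+\Delta_n)$.*
2. *For iid data, $\Delta_n/n\to0$ almost surely and in mean.*
3. *For iid margins with finite support, $\Pi_n(\mathcal S)\to0$ almost surely whenever $\sup_{\mathcal S}\ell<\ell^*$.*

**Proof of Lemma 2.** We have $L_n\le1$ everywhere and $L_n\ge t(1)^n$ on $\{g\ge1\}$, so $\Delta_n\le Cn$. The posterior density relative to the prior is at most $e^{\Delta_n}$. For small $c$, Jensen's inequality then gives $cE_n\delta^2\le\log E_ne^{c\delta^2}\le\Delta_n+C$.

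Fix $g_0>0$. For $g\ge g_0$, the functions $m\mapsto\log p_\vartheta(m)$ are monotone and uniformly bounded. By the Glivenko–Cantelli theorem, $n^{-1}\log L_n\to\ell$ uniformly on $\{g\ge g_0\}$, almost surely. Since $\ell$ is continuous and the prior has full support, $\liminf n^{-1}\log Z_n\ge\ell^*$. By (5), $\limsup n^{-1}\log\sup L_n\le\ell^*+8K(g_0)$. Letting $g_0\to0$ and using bounded convergence proves the second claim.

For the third, fix $\eta>0$. Eventually each empirical frequency is at least $1-\eta$ times the corresponding probability. All log likelihood terms are negative, so $n^{-1}\log L_n\le(1-\eta)\ell$ everywhere. For small $\eta$, comparison with the lower bound on $Z_n$ proves the claim. ∎

**Proof of Theorem 1.** Put $N=n+1$ and $p_i=p_\vartheta(M_i)$. Let $\widehat p_{-i}$ be the predictive probability of label $i$ computed from the other $n$ observations. Bayes' formula gives $1/\widehat p_{-i}=E_N(1/p_i)$. By Jensen's inequality and exchangeability, for any constant $d$,
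$$E\Big(\frac1{\widehat p_n(M_{n+1})}-d\Big)_+\le E\Big[\frac1N\sum_{i=1}^NE_N\Big(\frac1{p_i}-d\Big)_+\Big]. \tag{8}$$

Let $q(g\mid\delta)$ be the conditional prior density of $g$, and put $\Lambda=(-\partial_g\log q)_+$. For fixed $\delta$, the function $F(g)=q(g\mid\delta)L_N$ is integrable. Lemma 1 gives
$$\pi F'\ge F\Big\{\sum_{i=1}^N(1/p_i-4/3)_+-4N/3-\pi\Lambda\Big\}.$$
The integral of the left side over $[g_1,g_2]$ is at most $\pi F(g_2)$. Let $g_1\to0$, and let $g_2\to\infty$ along a sequence with $F(g_2)\to0$. Monotone convergence, applied to each term, followed by integration over $\delta$ yields
$$\frac1N\sum_{i=1}^NE_N(1/p_i-4/3)_+\le\frac43+\frac{\pi E_N\Lambda}N. \tag{9}$$

For an angular prior, $\Lambda=2g/(1+g^2)\le1$. For the canonical prior with $\log\gamma\sim\mathcal N(\mu_0,s_0^2)$,
$$-\partial_g\log q=\frac{|\delta|}\gamma\Big(1+\frac{\log\gamma-\mu_0}{s_0^2}\Big)\le C|\delta|, \tag{10}$$
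so Lemma 2 gives $E_N\Lambda\le C\sqrt N$. In both cases, the right side of (9) is at most $\frac43(1+\varepsilon_n)$. By (1), (8) and Markov's inequality, the miscoverage is at most $\frac43(1+\varepsilon_n)/(1/\alpha-4/3)$, as claimed. ∎

Our lower bounds on $R_V$ use margins that take three values. Two values hold the fit near $(\delta,g)=(1,0)$, and the third is a confident mistake of the source model.

Fix $0<a<b$ such that $\omega<1/2$ in (2). The pair $(1,6)$ is one example. Define
$$H(\delta,g)=-\omega\log\frac{p_\vartheta(-a)}{\operatorname{expit}(-a)}-(1-\omega)\log\frac{p_\vartheta(b)}{\operatorname{expit}(b)}.$$

**Lemma 3.** *For any Gaussian scale mixture $V$, we have $H(1,g)\le8K(g)$ and*
$$H(\delta,g)\ge c\max\big[K(g),\ \min\{(\delta-1)^2,1\}\big].$$

**Proof of Lemma 3.** The upper bound follows from (5).

Suppose first that $\delta>0$. Since $-\log y\ge1-y$, we have $H\ge EJ(\beta)$, where
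$$J(v)=1-\omega\frac{\operatorname{expit}(-av)}{\operatorname{expit}(-a)}-(1-\omega)\frac{\operatorname{expit}(bv)}{\operatorname{expit}(b)}.$$
Let $c_0$ be the common value in (2). Then $J(1)=0$ and
$$J'(v)=c_0\Big\{\frac{\operatorname{expit}'(av)}{\operatorname{expit}'(a)}-\frac{\operatorname{expit}'(bv)}{\operatorname{expit}'(b)}\Big\}.$$
For $v>0$, the logarithm of $\operatorname{expit}'(av)/\operatorname{expit}'(bv)$ has derivative $b\tanh(bv/2)-a\tanh(av/2)>0$. So $J$ strictly decreases on $[0,1]$, strictly increases afterward, and has $J''(1)>0$. Therefore $J(v)\ge c\min\{(v-1)^2,1\}$ for $v\ge0$.

The density of $\beta$ is at least as large at $v>0$ as at $-v$. Its law is thus the sum of a symmetric measure and a measure on $(0,\infty)$. On the symmetric part, use $J(v)+J(-v)=2J(0)\ge2c$. This gives
$$H\ge cE\min\{(\beta-1)^2,1\}\ge\tfrac c2E\min\{(|\delta-1|+\gamma|V|)^2,1\},$$
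where the last step uses the symmetry of $V$. The claim follows because either $|\delta-1|\ge1/2$ or $\gamma\ge g/2$.

If $\delta<0$, then $p_\vartheta(-a)\ge1/2$ and $p_\vartheta(b)\le1-p_\vartheta(-a)$. Since $\omega<1/2$, this implies $\omega\log p_\vartheta(-a)+(1-\omega)\log p_\vartheta(b)\le-\log2$. Hence $H$ is at least its value when both probabilities equal $1/2$, which is at least $J(0)>0$. ∎

For $\epsilon>0$, put
$$S(\epsilon)=\sup_{\delta,g}\{\epsilon\log t(g)-H(\delta,g)\}.$$
Lemma 3 gives, for every $g>0$,
$$\epsilon\log t(g)-8K(g)\le S(\epsilon)\le0. \tag{11}$$
Thus $S(\epsilon)\to0$ as $\epsilon\to0$. Also, $H$ is bounded away from zero outside $\mathcal K=\{|\delta-1|\le1/2,\ 0\le g\le1\}$. For small $\epsilon$, the maximizers therefore form a nonempty compact subset of $\mathcal K\cap\{g>0\}$. Let $(\delta_\epsilon,g_\epsilon)$ be a maximizer with the largest $g$. Since $H(\delta_\epsilon,g_\epsilon)\le-S(\epsilon)$, it tends to $(1,0)$.

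**Lemma 4.** *For all small $\epsilon$, if $t(g_\epsilon)<\alpha<1/2$, then $R_V(\alpha)\ge\epsilon/(1+\epsilon)$. This remains true when the supremum defining $R_V$ is restricted to the logistic models described after Theorem 3.*

**Proof of Lemma 4.** Let the margin take the values $(m_1,m_2,m_3)=(-a,b,-T)$ with probabilities $(P_1,P_2,P_3)=(\omega,1-\omega,\epsilon)/(1+\epsilon)$. Up to an increasing affine transformation, $\ell$ equals
$$\epsilon\log p_\vartheta(-T)-H(\delta,g). \tag{12}$$
The supremum of (12) is at least $S(\epsilon)$, because $p_\vartheta(-T)\ge t(g)$.

Fix $\alpha'\in(t(g_\epsilon),\alpha)$ and let $\mathcal S_T=\{\vartheta:p_\vartheta(-T)\ge\alpha'\}$. By Dini's theorem, $p_\vartheta(-T)\to t(g)$ uniformly on $\mathcal K$ as $T\to\infty$. For large $T$, the supremum of (12) over $\mathcal S_T$ is strictly below $S(\epsilon)$. Otherwise, approximate maximizers would lie in $\mathcal K$ and have a limit point that attains $S(\epsilon)$ with $t(g)\ge\alpha'$, contradicting the choice of $g_\epsilon$.

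Fix such a $T$. Lemma 2 gives $\Pi_n(\mathcal S_T)\to0$, so $\widehat p_n(-T)<\alpha$ eventually, almost surely. Every test label with margin $-T$ is then missed, which proves the first claim.

For the second, let $x=\pm e_j/\sqrt{P_j}$, each with probability $P_j/2$, where $e_1,e_2,e_3$ are the coordinate vectors. Give the source the coefficients $|m_j|\sqrt{P_j}$ and the logistic target the coefficients $k\operatorname{sgn}(m_j)\sqrt{P_j}$. Given $j$, the margin is $m_j$ with probability $\operatorname{expit}(k)$ and $-m_j$ otherwise. The new expected log likelihood is at most $\operatorname{expit}(k)\,\ell$, and it converges pointwise to $\ell$ as $k\to\infty$. The strict gap on $\mathcal S_T$ therefore persists for large $k$, and the limiting miscoverage is at least $\operatorname{expit}(k)P_3$. Let $k\to\infty$. ∎

**Proof of Theorem 2.** Define $A(u)=\operatorname{sgn}(u)w(u)/\operatorname{expit}(u)$ and $B(u)=u\operatorname{expit}(-u)$. Then $\kappa(a,b)=(1-\omega)A(b)+\omega A(-a)$.

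*Limits of the derivatives.* For $u>0$, integration by parts in (6) gives
$$-\pi\,\partial_gG_g(u)=\operatorname{Im}\frac{1+\Psi(u+igu)}{g-i},\qquad\Psi(z)=\int_0^\infty e^{izs}\psi'(s)\,ds.$$
Since $\psi'$ is integrable, $\Psi$ is continuous on the closed upper half-plane and vanishes at infinity. The displayed derivative therefore converges uniformly in $u$ as $g\to0$, and its limit tends to 1 as $u\to\infty$. Substituting $\psi(s)=2\pi s\sum_{j\text{ odd}}e^{-j\pi s}$ into (6) identifies this limit as $w(u)$.

Also, $uG_g'(u)=E\,k_0\{u(1+gV)\}$, where $k_0(v)=v\operatorname{expit}'(v)$ is continuous and vanishes at infinity. By symmetry and dominated convergence, uniformly over $u\in\mathbb R$,
$$G_g(u)\to\operatorname{expit}(u),\quad\pi\partial_gG_g(u)\to-\operatorname{expit}(u)A(u),\quad uG_g'(u)\to\operatorname{expit}(u)B(u). \tag{13}$$
Lemma 1 now gives $A\le4/3$, so $\kappa(a,b)\le\frac43(1-\omega)$. Appendix B shows that $\kappa(1,6)>1.08$.

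*Lower bound.* Take any $(a,b)$ with $\kappa(a,b)>1$. Then $\omega<1/4$. To check that $a<b$, write $\kappa(a,b)=c_0\{Q(b)-Q(a)\}$, where
$$Q(u)=\frac{w(u)}{u\operatorname{expit}'(u)}=\sum_{j\text{ odd}}16\pi^2ju\Big\{\frac{\cosh(u/2)}{\pi^2j^2+u^2}\Big\}^2.$$
The product formula $\cosh(u/2)=\prod_{j\text{ odd}}\{1+u^2/(\pi^2j^2)\}$ shows that $Q$ increases on $(0,\infty)$. Hence $a<b$, and Lemma 4 applies.

Here $t(g)=\pi^{-1}\arctan g$. The first-order condition in $g$ at $(\delta_\epsilon,g_\epsilon)$, together with (13), gives
$$\frac{\epsilon}{t(g_\epsilon)}=(1+g_\epsilon^2)\,\pi\,\partial_gH(\delta_\epsilon,g_\epsilon)\longrightarrow\kappa(a,b).$$
For $0<\kappa'<\kappa(a,b)$, the choice $\epsilon=\kappa'\alpha$ thus satisfies $t(g_\epsilon)<\alpha$ when $\alpha$ is small. Lemma 4 yields $\liminf R_V(\alpha)/\alpha\ge\kappa'$, and $\kappa'$ can be arbitrarily close to $\kappa$.

*Upper bound.* By (2), the inequality $\kappa(a,b)\le\kappa$ is equivalent to
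$$\frac{A(b)-\kappa}{B(b)}\le\frac{\kappa-A(-a)}{|B(-a)|}.$$
Let $\lambda\ge0$ be the infimum of the right side over $a>0$. Then $A(u)-\lambda B(u)\le\kappa$ for all real $u$.

For each sign of $\delta$, use the coordinates $r=\log|\delta|$ and $g$, and let $D=\pi\partial_g+\lambda\partial_r$. With $u=m\delta$, (13) shows that $Dp_\vartheta(m)$ converges uniformly to $-\operatorname{expit}(u)\{A(u)-\lambda B(u)\}$ as $g\to0$. This limit is at least $-\kappa\operatorname{expit}(u)$, and it tends to 1 as $u\to-\infty$.

Given $\eta\in(0,1)$, we can therefore choose $u_0<0$ and $g_0\in(0,1]$ such that, for $g\le g_0$,
$$D\log p_\vartheta(m)\ge\begin{cases}(1-\eta)/p_\vartheta(m),&u\le u_0,\\-\kappa-\eta,&u>u_0.\end{cases}$$
Let $\chi(g)\in[0,1]$ be smooth, equal to 1 for $g\le g_0/2$ and to 0 for $g\ge g_0$. Put $d=\max\{1/\operatorname{expit}(u_0),1/t(g_0/2)\}$. If $u>u_0$ or $\chi<1$, then $1/p_\vartheta(m)\le d$. Hence, for all parameters and margins,
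$$\chi D\log p_\vartheta(m)\ge(1-\eta)\{1/p_\vartheta(m)-d\}_+-\kappa-\eta.$$

Let $q$ now denote the prior density of $(r,g)$, with $\delta\sim\mathcal N(\mu_1,s_1^2)$. For $g\le1$,
$$-\partial_r\log q=\frac{\delta(\delta-\mu_1)}{s_1^2}-1+\frac{\log\gamma-\mu_0}{s_0^2}\le C(1+\delta^2).$$
Combining this with (10), we obtain, with $C$ depending on $\eta$,
$$D(\chi qL_N)\ge qL_N\Big\{(1-\eta)\sum_{i=1}^N(1/p_i-d)_+-N(\kappa+\eta)-C(1+\delta^2)\Big\}.$$
Integrate over $\{g\ge g_1\}$ along lines with direction $(\lambda,\pi)$. On each line, the left side has a nonpositive integral, because $\chi qL_N$ is nonnegative and eventually zero. Let $g_1\to0$, sum over the sign of $\delta$, and divide by $NZ_N$.

By Lemma 2, $E_N\delta^2/N\to0$ in mean for each fixed iid law. Inequality (8) and Markov's inequality then give, for $\alpha<1/d$,
$$R_V(\alpha)\le\frac{\kappa+\eta}{1-\eta}\cdot\frac{\alpha}{1-d\alpha}.$$
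Divide by $\alpha$, let $\alpha\to0$, and then let $\eta\to0$. ∎

**Proof of Theorem 3.** Condition (3) is equivalent to $K(g)=O\{t(g)\}$ as $g\to0$. If $EV^2<\infty$, then $K(g)\asymp g^2$ and $t(g)=o(g^2)$, so the condition fails.

*A general upper bound.* Choose $g_0$ with $t(g_0)>2\alpha$. Let $\vartheta'$ be obtained from $\vartheta$ by replacing $g$ with $\max(g,g_0)$. By (5) and the bound $p_{\vartheta'}\ge t(g_0)$,
$$\log\frac{L_n(\vartheta')}{L_n(\vartheta)}\ge\log\Big\{\frac{t(g_0)}{2\alpha}\Big\}\sum_{i=1}^n\mathbf 1\{p_\vartheta(M_i)\le2\alpha\}-8nK(g_0).$$
The posterior mean of the left side is at most $\Delta_n$, because $E_n\log(L_n/Z_n)$ is a Kullback–Leibler divergence and hence nonnegative. By Lemma 2, $\Delta_n=o(n)$.

The sets $\{m:p_\vartheta(m)\le2\alpha\}$ are intervals, so their empirical frequencies converge uniformly to their probabilities. Finally, $\widehat p_n(m)\le\alpha$ implies $\Pi_n\{p_\vartheta(m)\le2\alpha\}\ge1/2$. Together these facts give
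$$R_V(\alpha)\le\frac{16K(g_0)}{\log\{t(g_0)/(2\alpha)\}}. \tag{14}$$
Taking $t(g_0)=4\alpha$ proves that (3) is sufficient.

*Necessity.* Suppose $R_V(\alpha)=O(\alpha)$. Letting $\alpha\downarrow t(g_\epsilon)$ in Lemma 4 gives $t(g_\epsilon)\ge c_1\epsilon$ for small $\epsilon$ and some $c_1>0$. The function $S$ is convex, has $S(0+)=0$, and has $\log t(g_\epsilon)$ as a subgradient at $\epsilon$. Integration gives $S(\epsilon)\ge\epsilon\log(c_1\epsilon/e)$. By Lemma 3 and $t\le K$,
$$cK(g_\epsilon)\le H(\delta_\epsilon,g_\epsilon)=\epsilon\log t(g_\epsilon)-S(\epsilon)\le\epsilon\log\frac{eK(g_\epsilon)}{c_1\epsilon}.$$
It follows that $K(g_\epsilon)\le C_1\epsilon$ for a constant $C_1$. Given a small $g$, take $\epsilon=K(g)/(2C_1)$. Then $g_\epsilon<g$, so $t(g)\ge c_1\epsilon=c_1K(g)/(2C_1)$. This proves (3).

*Student effects.* On $(0,1]$ we have $t(g)\asymp g^\nu$. The order of $K(g)$ is $g^\nu$, $g^2\log(e/g)$ or $g^2$, according as $\nu<2$, $\nu=2$ or $\nu>2$. Taking $t(g_0)=4\alpha$ in (14) gives the three upper bounds.

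For the lower bounds, put $\epsilon=K(g_0)$ with $g_0$ small. Lemma 3 and (11) give
$$c\,\frac{K(g_\epsilon)}{K(g_0)}\le8+\log\frac{t(g_\epsilon)}{t(g_0)}.$$
If $y=g_\epsilon/g_0\ge1$, the left side is at least a constant multiple of $y^{\min(\nu,1)}$, while the right side is at most $C+\nu\log y$. So $g_\epsilon\le Cg_0$. Taking $g_0$ to be a sufficiently small multiple of $\alpha^{1/\nu}$ ensures $t(g_\epsilon)<\alpha$. Lemma 4 then gives $R_V(\alpha)\ge K(g_0)/2$, which has the required order.

*Gaussian effects.* On $(0,1]$ we have $K(g)\asymp g^2$ and $-\log t(g)\asymp g^{-2}$. Taking $t(g_0)=\sqrt\alpha$ in (14) gives the upper bound.

Taking $g=\epsilon^{1/4}$ in (11) gives $S(\epsilon)\ge-C\sqrt\epsilon$. Lemma 3 then gives $g_\epsilon^2\le C\sqrt\epsilon$, so $t(g_\epsilon)\le\exp(-c/\sqrt\epsilon)$. Apply Lemma 4 with $\epsilon$ a sufficiently small multiple of $1/\log^2(1/\alpha)$. ∎

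## Appendix B: Bounding the Gaussian Integral and the Constant

We first prove (7). Clearly $0\le h(v)\le v^2$. With $y=v^2/2$, termwise integration gives
$$h(v)=1+e^{-y}\sum_{k=0}^\infty\frac{y^k}{k!\,(2k-1)}. \tag{15}$$

*The bound $h\le\frac43\Phi$.* The derivative of $v^{-1}e^{v^2/2}\{\frac43\Phi(v)-h(v)\}$ has the sign of
$$k_1(v)=v^2\{\Phi(v)-3/4\}+v\phi(v)-\Phi(v).$$
We have $k_1(0)=-1/2$, $k_1'(v)=2v\{\Phi(v)-3/4\}$, $k_1(1.9)<-0.04$ and $k_1(2)>0.03$. The function being differentiated therefore attains its minimum in $(1.9,2)$, and it suffices to prove the bound there.

Series (15) gives $h(2)<1.281$. Moreover, $h'=v-h\,(v-1/v)$ is positive at any $v\le2$ where $h=1.29$, so $h$ cannot descend through that level on $[0,2]$. Thus $h<1.29$ on $[0,2]$, whereas $\frac43\Phi(1.9)>1.29$.

*The bound $h\le\frac83\Phi-1$.* If $\Phi(v)\ge3/4$, this follows from the previous bound. Otherwise $v<0.7$, so $h(v)\le0.7v$. In that range, $\frac83\Phi(v)-1\ge\frac13+\frac83\phi(0.7)v\ge0.8v$.

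*The bound $h(v)\ge1-\frac83\Phi(-v)$.* By (15), it suffices to show that $k_2(v)=\frac83\Phi(-v)-e^{-y}(1-y)$ is nonnegative. Its derivative is
$$k_2'(v)=e^{-y}\big\{2v-v^3/2-8/(3\sqrt{2\pi})\big\}.$$
The successive signs of this derivative are $-,+,-$, and the first change occurs in $(0.57,0.6)$. At that local minimum,
$$k_2\ge\tfrac83\Phi(-0.6)-0.84e^{-0.16}>0.73-0.72>0.$$
Since $k_2(\infty)=0$, this completes the proof of (7).

*The value of $\kappa(1,6)$.* With $X=u^2/\pi^2$, the $j$th term of $w(u)$ satisfies
$$\frac X{(j-1)^2+X+1}-\frac X{(j+1)^2+X+1}\le\frac{4jX}{(j^2+X)^2}\le2X\int_{j-1}^{j+1}v^{-3}\,dv.$$
The sum over odd $j\ge9$ thus lies between $X/(65+X)$ and $X/64$. Adding the first four terms gives $w(1)<0.355$ and $w(6)>1.127$. For $(a,b)=(1,6)$, Equation (2) gives $\omega<0.02$. Therefore
$$\kappa(1,6)>0.98(1.127)(1+e^{-6})-0.02(0.355)(1+e)>1.08 .$$

## References

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *Journal of the Royal Statistical Society, Series B*, 36.

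Barber, R. F. (2020). Is distribution-free inference possible for binary regression? arXiv:2004.09477.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *The Annals of Statistics*, 49.

Bhattacharyya, A., Zhang, B., and Barber, R. F. (2026). Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.

Bi, D., Shen, A., van Eijk, R. P. A., Tian, L., et al. (2026). RECaST-Surv: a calibrated borrowing method for survival endpoints in unequal randomized trials. arXiv:2609.19109.

Copas, J. B. (1975). On the unimodality of the likelihood for the Cauchy distribution. *Biometrika*, 62.

Copas, J. B. (1988). Binary regression models for contaminated data. *Journal of the Royal Statistical Society, Series B*, 50.

Fong, E. and Holmes, C. (2021). Conformal Bayesian computation. *Advances in Neural Information Processing Systems*, 34.

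Gauthier, E., Bach, F., and Jordan, M. I. (2025). E-values expand the scope of conformal prediction. arXiv:2503.13050.

Gelfand, A. E., Dey, D. K., and Chang, H. (1992). Model determination using predictive distributions with implementation via sampling-based methods. In *Bayesian Statistics 4*. Oxford University Press.

Gupta, C., Podkopaev, A., and Ramdas, A. (2020). Distribution-free binary classification: prediction sets, confidence intervals and calibration. arXiv:2006.10564.

Hickey, J., Williams, J. P., and Hector, E. C. (2022). Transfer learning with uncertainty quantification: random effect calibration of source to target (RECaST). arXiv:2211.16557.

Hickey, J., Williams, J. P., Reich, B. J., and Hector, E. C. (2024). Multivariate and online transfer learning with uncertainty quantification. arXiv:2411.12555.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *The Annals of Statistics*, 19.

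Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *The Annals of Statistics*, 11.

Stefanski, L. A. (1991). A normal scale mixture representation of the logistic distribution. *Statistics & Probability Letters*, 11.

Vovk, V. (2025). Conformal e-prediction. *Pattern Recognition*.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
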